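# MARKOV RENEWAL PROGRAMS WITH LONG HORIZONS AND LOGNORMAL OR WEIBULL TIMES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In a Markov renewal program, decisions are taken at the transitions of a semi-Markov process, and hence at random times. Jewell [10] formulated the problem for finite and infinite horizons. Denardo [7] analyzed the discounted income as the interest rate $s$ falls to zero, using the expansion

$$v(s)\sim s^{-1}V_{-1}+V_0+sV_1+s^2V_2+\cdots .$$

One of his concerns was whether the best policy eventually stops changing, as Blackwell [4] had shown it does in discrete time. The discrete-time and exponential cases are well behaved in this respect, while a heavy-tailed example in [7] shows that the expansion can fail to identify an optimal policy. Dekker and Hordijk [6] carried the theory to countably many states.

A small interest rate often stands in for a long horizon. This paper asks the corresponding question about the horizon itself. Suppose that income is undiscounted and that $t$ units of time remain. For which transition-time laws must the best decision stop changing as $t\to\infty$?

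The two classical cases are not among them. Brown [5] observed that the decisions need not settle in discrete time, and Example 1 below shows the same for exponential times. Earlier turnpike theorems therefore conclude less. With discounting, Shapiro [14] showed that the best first decision for a long horizon lies among those that are best for the infinite horizon; see also Lewis and Paul [12]. This permits endless switching between tied decisions. Without discounting, Lembersky [11] showed in the exponential case that a policy can be chosen stationary outside a final interval, at a loss of at most $\varepsilon$. The length of the interval depends on $\varepsilon$.

Our main result, Theorem 2, obtains $\varepsilon=0$ for two standard heavy-tailed families. Suppose each transition time is lognormal, or Weibull with shape less than one, or built from finitely many such laws by mixing and convolution. Suppose income consists of lump sums and constant rates, and each stationary policy has one ergodic chain. Then there is a time $T$ such that the set of optimal decisions in each state is the same for all $t\ge T$. The laws may vary with the state and the decision. Optimality is with respect to all decision procedures, and no ties are excluded.

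Ties are the whole difficulty, and some problems force them. If one maximizes the probability of reaching a goal before a deadline, and every policy reaches the goal eventually, then all policies have the same gain and the same bias. With exponential times, such ties are broken by eigenvalues, which may be complex. With the laws considered here, they are broken by the chance of one very long transition, and its effect does not oscillate. The work lies in showing that this effect cannot cancel unless the tie is exact.

Theorem 1 is the linear version. For the same laws and incomes, and with no assumption on the chains, it shows that the expected incomes of two stationary policies either coincide or cross for a last time. Theorem 3 identifies the winner when all transitions have one law and income is paid at transitions. The policies are then ranked lexicographically by

$$V_{-1},\ V_0,\ V_1,\ -V_2,\ V_3,\ -V_4,\ \ldots .$$

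So long horizons and small interest rates can disagree. In Example 1, the policy that is best at every positive interest rate is strictly worse at every long horizon.

**2. The model.** The states are $1,\ldots,N$, and state $i$ has a finite set $D_i$ of decisions. Under decision $k$, the probability that the next state is $j$ and is reached within time $t$ is $Q_{ij}^k(t)=p_{ij}^kF_{ij}^k(t)$, where $\sum_jp_{ij}^k=1$. A decision cannot be revised between transitions.

A *basic law* is either a lognormal law, with density

$$\rho(t)=(\sigma t\sqrt{2\pi})^{-1}\exp[-\log^2(t/\theta)/2\sigma^2],$$

or a Weibull law $1-\exp[-(t/\theta)^\alpha]$ with $0<\alpha<1$. We assume that each $F_{ij}^k$ is a finite mixture of convolutions of one or more basic laws. In particular it has all moments and a positive density on $(0,\infty)$.

Decision $k$ pays $a_i^k$ at once, pays at rate $\bar a_i^k$ until the next transition, and pays $a_{ij}^k$ on arrival in $j$. These numbers may have either sign. The expected income from this decision by time $t$ is

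$$R_i^k(t)=a_i^k+\sum_ja_{ij}^kQ_{ij}^k(t)+\bar a_i^k\int_0^t\Big[1-\sum_jQ_{ij}^k(u)\Big]du. \tag{1}$$

The assumptions of these two paragraphs are in force in every lemma, theorem and corollary below.

A *policy* $\delta$ selects one decision $\delta(i)$ for each state, and $\Delta$ is the set of policies. The expected income $V^\delta(t)$ during $[0,t]$ solves $V^\delta=R^\delta+Q^\delta*V^\delta$. The greatest expected income $W(t)$ over all nonanticipating procedures solves the finite-horizon equation (cf. [10])

$$W_i(t)=\max_{k\in D_i}U_i^k(t),\qquad U_i^k=R_i^k+\sum_jQ_{ij}^k*W_j. \tag{2}$$

On each bounded interval, (2) is a contraction. Its solution is continuous and $O(1+t)$. Let $D_i(t)$ be the set of maximizers in (2). It is optimal to choose from $D_i(t)$ whenever state $i$ is entered with time $t$ remaining.

**3. Policy evaluation.** This section reads off long-run behavior from transforms at small negative interest rates. The transform of a function $X$ is $\int e^{-st}X(t)\,dt$, and that of a measure is its Laplace–Stieltjes transform. Call $X$ *rapid* if it is bounded and $O(t^{-n})$ for every $n$. Its *moment series* is the formal power series

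$$\hat X(s)=\sum_{n\ge0}\frac{(-s)^n}{n!}\int_0^\infty t^nX(t)\,dt,$$

and the same notation is used for measures. A function is *flat* if it is $O(x^n)$ for every $n$ as $x\to0+$. The letter $C$ denotes constants.

Let $F_1,\ldots,F_m$ be the distinct basic laws in the program. Write $\rho_\nu$, $f_\nu$ and $\hat f_\nu$ for their densities, transforms and moment series.

LEMMA 1. *The transform $f$ of a basic law extends continuously to $\operatorname{Im}s\ge0$, analytically in the interior. In this half-plane it has the asymptotic expansion $\hat f$ at the origin, and is $O(|s|^{-c})$ at infinity for some $c>0$. The function $J(x)=-\pi^{-1}\operatorname{Im}f(-x)$ is flat, is nonnegative for small $x>0$, and satisfies $\rho(t)=\int_0^\infty e^{-xt}J(x)\,dx$.*

PROOF. The density is analytic for $\operatorname{Re}t\ge0$, $t\ne0$. In that region $\rho$ and $\rho'$ decay faster than any power, and near the origin they are $O(|t|^{c-1})$ and $O(|t|^{c-2})$ for some $c\in(0,1)$. Rotating the ray of integration gives

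$$f(s)=-\mathrm i\int_0^\infty e^{\mathrm isu}\rho(-\mathrm iu)\,du.$$

This supplies the extension and its expansion. For the decay, split the integral at $u=1/|s|$ and integrate the second piece by parts. Since $\hat f$ is real, $J$ is flat. The same formula gives

$$J(x)=\frac1{2\pi\mathrm i}\int_{-\mathrm i\infty}^{\mathrm i\infty}e^{xz}\rho(z)\,dz, \tag{3}$$

and the representation of $\rho$ follows from Cauchy's formula.

A Weibull density with $\alpha<1$ is completely monotone, so $J\ge0$ in that case. In the lognormal case we may take $\theta=1$. Let $z_0$ be the large root of $xz_0=w$, where $w=1+\sigma^{-2}\log z_0$. Then $w\to\infty$ as $x\to0$. Putting $z=z_0(1+\mathrm iu)$ in (3) shows that $J(x)$ is a positive multiple of

$$\int_{-\infty}^\infty\Big(\frac{e^{\mathrm iu}}{1+\mathrm iu}\Big)^w\exp[-\log^2(1+\mathrm iu)/2\sigma^2]\,du.$$

The last factor is bounded. After scaling $u$ by $w^{-1/2}$, dominated convergence shows that the integral is asymptotic to $(2\pi/w)^{1/2}$. □

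*Levels and gauges.* Group the basic laws into *levels*. Lognormal laws with the same $\sigma$ form one level, with $H(t)=\exp(-\log^2t/2\sigma^2)$. Each Weibull law forms its own level, with $H(t)=\exp[-(t/\theta)^\alpha]$. Number the levels $1,\ldots,L$ so that $H_{\ell+1}/H_\ell$ decays faster than any power. Put $H_0=1$ and $H_{L+1}(t)=\exp(-t^\beta)$, where $\beta\in(\frac12,1)$ exceeds every Weibull shape in the program. Put $\gamma=(1-\beta)/2$.

For each integer $n$ define

$$h_{\nu n}(t)=\int_0^\infty e^{-xt}x^nJ_\nu(x)\,dx.$$

Up to sign, these are the derivatives and repeated tail integrals of $\rho_\nu$. Differentiation and l'Hôpital's rule give

$$h_{\nu n}\sim\chi_\nu^{\,n}\rho_\nu,\qquad \chi_\nu(t)=\frac{\log t}{\sigma^2t}\ \ \text{or}\ \ \alpha\theta^{-\alpha}t^{\alpha-1}, \tag{4}$$

in the lognormal and Weibull cases respectively. We call $h_{\nu n}$ a *gauge* of the level of $F_\nu$. The only gauge of level $L+1$ is $H_{L+1}$.

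A gauge of level $\ell$ is asymptotic to $Ct^a(\log t)^bH_\ell(t)$, and within a level the pair $(a,b)$ determines the gauge. For a lognormal level this is because $b=n$ and $a=\sigma^{-2}\log\theta-1-n$. *Thus the ratio of any two distinct gauges tends to $0$ or to $\infty$.* This orders the gauges by size.

*Rational functions of the transforms.* Let the variable $y_\nu$ stand for $f_\nu(s)$, and give it the level of $F_\nu$. The transform $q_{ij}^k$ of $Q_{ij}^k$ is a polynomial in $y$ with nonnegative coefficients, and vanishes at $y=0$. The Laplace–Stieltjes transform of (1) is

$$r_i^k=a_i^k+\sum_ja_{ij}^kq_{ij}^k+\bar a_i^k\Big(1-\sum_jq_{ij}^k\Big)\Big/s.$$

We shall sometimes replace a basic law by the exponential law, whose transform is $\omega=1/(1+s)$.

Let $d$ be any determinant $\det(I-q^\delta)$, with any of its variables replaced by $\omega$, evaluated at $y=f(s)$. It has no zero with $\operatorname{Re}s\ge0$ and $s\ne0$, because there the rows of $q^\delta$ have absolute sums less than one. For small $s>0$ these sums are at most $1-cs$, so $|d|\ge(cs)^N$. Hence the asymptotic series of $d$ is nonzero. Also $d\to1$ at infinity. It follows that, for suitable $\varepsilon\in(0,1)$ and $s_1>1$, $d$ has no zero in

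$$\mathcal H=\{s\ne0:\ \operatorname{Im}s\ge0,\ \text{and}\ \operatorname{Re}s\ge-\varepsilon\ \text{or}\ |s|\ge s_1\}.$$

Let $\mathcal R_\ell$ be the real algebra of rational functions of $(s,y)$ generated by $1/s$, $\omega$, the variables of level at least $\ell$, and the reciprocals of those determinants in which no variable of level less than $\ell$ remains. It is closed under $\partial_\nu=\partial/\partial y_\nu$. For $\kappa\in\mathcal R_1$, let $\hat\kappa$ be the formal Laurent series obtained by substituting $\hat f$ for $y$. Call $\kappa$ *regular* if $\hat\kappa$ has no negative powers.

LEMMA 2. *Let $\kappa\in\mathcal R_1$ and let $\varepsilon$ be small. Then $\kappa(s,f(s))$ is the transform of a measure $K$ consisting of an atom $\kappa(\infty,0)$ at the origin and a density*

$$K(t)=K_-(t)+\int_0^\varepsilon e^{-xt}\xi(x)\,dx+E(t),\qquad \xi=\sum_\nu J_\nu\xi_\nu. \tag{5}$$

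*Here $K_-$ is the polynomial whose transform is the principal part of $\hat\kappa$, and $E$ is integrable and $O(e^{-\varepsilon t})$ at infinity. As $x\to0$, $\xi_\nu(x)$ has the asymptotic expansion $\widehat{\partial_\nu\kappa}(-x)$, and $\xi_\nu=0$ if $\kappa$ does not depend on $y_\nu$.*

PROOF. Subtract the atom and the principal part from $\kappa(s,f(s))$. The remainder is bounded on $\mathcal H$ and is $O(|s|^{-c})$. Extend it to the lower half-plane by conjugation. Apply the inversion integral on a symmetric contour whose upper half runs from $0$ to $-\varepsilon$, then to $-\varepsilon+\mathrm is_1$, and then to infinity in the direction $e^{3\pi\mathrm i/4}$. By Fubini's theorem and Cauchy's formula, the resulting function has the remainder as its transform.

The two edges of $[-\varepsilon,0]$ give the integral in (5), with $\xi(x)=-\pi^{-1}\operatorname{Im}\kappa(-x,f(-x))$. The rest of the contour gives $E$, which is $O(t^{c-1})$ near zero.

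Let $y$ run along the segment from $\operatorname{Re}f(-x)$ to $f(-x)$. This segment has flat length. So for small $x$ no denominator vanishes on it, and $\partial_\nu\kappa(-x,y)$ has the expansion $\widehat{\partial_\nu\kappa}(-x)$ uniformly on it. At the first endpoint $\kappa$ is real. We may therefore take for $\xi_\nu(x)$ the mean of $\operatorname{Re}\partial_\nu\kappa(-x,y)$ along the segment. □

In particular $\xi$ is flat. If $\kappa$ is regular, then $K$ is a finite measure with all moments, and $\hat K=\hat\kappa$. Since $J_\nu\ge0$ on $(0,\varepsilon)$, there is an $n_0$ such that, for each $n$,

$$\int_0^\varepsilon e^{-xt}x^n|\xi(x)|\,dx=O\Big(\sum_\nu h_{\nu,n-n_0}(t)+e^{-\varepsilon t}\Big). \tag{6}$$

The sum is over the variables on which $\kappa$ depends.

For rapid $X$, define the *remote coefficients* $\phi_{\nu n}$ of $K*X$ by

$$\sum_n\phi_{\nu n}x^n=\widehat{\partial_\nu\kappa}(-x)\,\hat X(-x). \tag{7}$$

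We call $\phi_{\nu n}$ the coefficient of the gauge $h_{\nu n}$. The coefficients of $K$ itself are defined with $\hat X=1$, and those of a sum are obtained by adding. Since (7) is a Laurent series, there is a largest gauge with nonzero coefficient unless all coefficients vanish. Lemma 2 gives, for every $p$,

$$K(t)=K_-(t)+\sum_\nu\sum_{n<p}\phi_{\nu n}h_{\nu n}(t)+O\Big(\sum_\nu h_{\nu p}(t)+e^{-\varepsilon t}\Big), \tag{8}$$

with $\nu$ restricted as in (6).

*Convolution estimates.* Fix a gauge $h$ of level $\ell$. Let $g(t)=Ct^a(\log t)^bH_\ell(t)\sim h(t)$ for $t\ge t_0$, and let $g=g(t_0)$ on $[0,t_0]$. Choose $t_0\ge2$ so large that, with $\psi=-\log g$, the function $\psi'$ is positive and decreasing and $t\psi'(t)$ is increasing on $[t_0,\infty)$.

For $\tau\ge t_0$, let $g_\tau(t)=g(t)$ when $t\le\tau$, and

$$g_\tau(t)=g(\tau)(\tau/t)^{\tau\psi'(\tau)}\qquad(t\ge\tau).$$

Put $g_\infty=g$. Then $g_\tau$ decreases to $g$ as $\tau\to\infty$, and $g_\tau/g$ is nondecreasing in $t$. A rapid function is $O(g_\tau)$ for every finite $\tau$, which is the reason for introducing these weights. Uniformly in $\tau$, they satisfy

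$$g_\tau(u)g(t-u)+g(u)g_\tau(t-u)\le\Omega(u)g_\tau(t)\qquad(0\le u\le t/2), \tag{9}$$

$$g_\tau(t-u)\le g_\tau(t)\exp(Cut^{-2\gamma})\qquad(0\le u\le t), \tag{10}$$

$$g_\tau(u)\le g_\tau(t)(t/u)^{n}\qquad(u>0). \tag{11}$$

Here $\Omega$ is rapid, and $n=n(t,\tau)\ge0$ is real.

For (9) and (10), the monotonicity of $g_\tau/g$ reduces matters to $\tau=\infty$. Concavity of $\psi$ gives $g(u)g(t-u)/g(t)\le g(u)^2/g(2u)$ for $t_0\le u\le t/2$, and the right side is rapid. The left side is bounded for $u<t_0$. This proves (9). The bound $\psi'(t)\le Ct^{\beta-1}$ gives (10). Concavity of $\log g_\tau$ as a function of $\log t$ gives (11).

Define the *recent part* of a convolution by

$$K\circ X(t)=\int_{[0,t^\gamma]}X(t-u)\,K(du).$$

LEMMA 3. *Let $\kappa$ be regular, and let $X$ be rapid with $|X|\le g_\tau$.*

(i) *If $\kappa\in\mathcal R_\ell$, then*

$$K*X=K\circ X+\sum\phi_{\nu n}h_{\nu n}+o(g_\tau),$$

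*where the sum is over the gauges at least as large as $h$.*

(ii) *If $\kappa\in\mathcal R_1$ and $\hat X=0$, then $K*X=K\circ X+o(g_\tau)$.*

*The error terms are uniform in $X$ and in $\tau\in[\tau_0,\infty]$, where $\tau_0$ depends only on $h$ and $\kappa$.*

PROOF. For (i), write

$$K*X(t)-K\circ X(t)=\int_{t^\gamma}^{t/2}K(u)X(t-u)\,du+\int_0^{t/2}K(t-u)X(u)\,du.$$

By (5) and (6), $K(u)=O(u^Cg(u))$. So the first integral is $o(g_\tau)$ by (9).

Choose $p$ so that (6) with $n=p$ is $o(g)$. Then choose $\tau_0$ so that $g_{\tau_0}$ decays like a sufficiently high power. In the second integral, $E$ contributes $O(e^{-\varepsilon t/2})$. In the other term of (5), use

$$0\le e^{xu}-\sum_{n<p}\frac{(xu)^n}{n!}\le(xu)^pe^{xu}.$$

The remainder contributes $o(1)\int_0^{t/2}u^pg_\tau(u)g(t-u)\,du$, which is $o(g_\tau)$ by (9). What is left is

$$\sum_{n<p}\int_0^{t/2}\frac{u^n}{n!}X(u)\,du\ \int_0^\varepsilon e^{-xt}x^n\xi(x)\,dx.$$

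The $x$-integrals are $O(t^Cg(t))$. By the choice of $\tau_0$, extending the $u$-integrals to infinity costs $o(g)$, and the extended integrals are uniformly bounded. They are the first $p$ coefficients of $\hat X(-x)$. Expanding each $\xi_\nu$ now gives (i).

For (ii), we must estimate $\int_{t^\gamma}^tK(u)X(t-u)\,du$. Put $x_0=t^{-\gamma}$. For large $t$, (10) gives $|X(t-u)|\le g_\tau(t)e^{ux_0/2}$. Hence $E$ contributes $o(g_\tau)$. The rates $x\ge x_0$ in (5) contribute at most

$$g_\tau(t)\int_0^\varepsilon 2x^{-1}|\xi(x)|e^{-xt^\gamma/2}\,dx=o(g_\tau(t)).$$

To treat the smaller rates, we show that

$$\Big|\int_0^tu^jX(u)\,du\Big|\le t^{j+3}g_\tau(t)\qquad(j=0,1,\ldots).$$

Take $n$ from (11). If $j<n-2$, the integral equals $-\int_t^\infty u^jX(u)\,du$ because $\hat X=0$, and (11) bounds it by $t^{j+1}g_\tau(t)$. If $j\ge n-2$, then (11) gives $u^jg_\tau(u)\le t^{j+2}g_\tau(t)$ for $1\le u\le t$. This also holds for $u\le1$, where $g_\tau$ is constant. The bound follows.

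Summing the exponential series, we obtain

$$\Big|\int_0^te^{-xu}X(t-u)\,du\Big|=e^{-xt}\Big|\int_0^te^{xu}X(u)\,du\Big|\le t^3g_\tau(t).$$

The part of the first integral with $u\le t^\gamma$ is at most $2t^\gamma g_\tau(t)$. So the rates $x<x_0$ contribute at most $Ct^3g_\tau(t)\int_0^{x_0}|\xi|$. This is $o(g_\tau)$ because $\xi$ is flat. □

Part (ii) says that a heavy tail has no long-range effect on a function whose moments vanish. The next lemma supplies such functions. Call $X$ *$\ell$-negligible* if it is bounded and $O(t^{-n}H_\ell(t))$ for every $n$.

LEMMA 4. *Let $0\le\ell\le L$, and let $\Psi$ be a polynomial in the variables of level at most $\ell$. Suppose each coefficient is a formal series $\hat\kappa_0+\sum_i\hat\kappa_i\hat X_i$, where the sum is finite, $\kappa_0,\kappa_i\in\mathcal R_{\ell+1}$, and the $X_i$ are $\ell$-negligible. If $\Psi(\hat f)=0$, then every coefficient of $\Psi$ is zero.*

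PROOF. The case $\ell=0$ is trivial. Otherwise, multiply $\Psi$ by $\omega(1-\omega)^n$ with $n$ large. Each coefficient becomes the moment series of a sum of convolutions $K*X$. Here $K$ comes from a regular element of $\mathcal R_{\ell+1}$, and $X$ is one of the $X_i$ or $e^{-t}$. Lemma 3(i), applied with $\tau=\infty$ to every gauge of level $\ell$, shows that such a sum is $\ell$-negligible. So we may assume that $\Psi=\sum_\lambda y^\lambda\hat X_\lambda$, with multi-indices $\lambda$ and $\ell$-negligible $X_\lambda$.

Take a nonzero polynomial of this form, of least degree, that vanishes at $\hat f$. Discard the terms with $\hat X_\lambda=0$. The polynomial is not constant. Put

$$B=\sum_\lambda F_1^{*\lambda_1}*\cdots*F_m^{*\lambda_m}*X_\lambda,$$

so that $\hat B=\Psi(\hat f)=0$.

The remote coefficients of $B$ are those of the series $(\partial_\nu\Psi)(\hat f)$, evaluated at $-x$. By minimality, this series is nonzero for every variable occurring in $\Psi$. Let $h$ be the largest gauge with a nonzero coefficient $\phi$. Its level is the least one occurring in $\Psi$, so Lemma 3(i) applies. The recent parts are $o(h)$, and hence $B\sim\phi h$. But a rapid function that is eventually of one strict sign has nonzero moments of high order. This contradicts $\hat B=0$. □

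THEOREM 1. *For any policies $\delta,\eta$ and any state $i$, the difference $V_i^\delta(t)-V_i^\eta(t)$ is either identically zero or nonzero for all large $t$.*

PROOF. The difference has transform $\kappa=(v_i^\delta-v_i^\eta)/s\in\mathcal R_1$, where $v^\delta=(I-q^\delta)^{-1}r^\delta$. If $\kappa$ is not regular, the nonzero polynomial $K_-$ dominates in (5). So suppose it is regular.

If $\kappa$ does not depend on $y$, setting $y=0$ shows that it is a combination of $1/s$ and $1/s^2$. It is therefore zero.

Otherwise, let $y_\nu$ be any variable on which $\kappa$ depends. After multiplication by determinants, $\partial_\nu\kappa$ is a nonzero polynomial in $y$ with coefficients in $\mathbb R[1/s]$. Lemma 4 with $\ell=L$ gives $\widehat{\partial_\nu\kappa}\ne0$. By (8), the difference is asymptotic to a nonzero multiple of a gauge. □

Expansions like (8), in derivatives of a subexponential tail, are known for compound sums of a single law; the closest is that of Barbe, McCormick and Zhang [2]. Lemma 2 uses the classical Hankel contour; cf. [8]. The principle behind Lemma 4, that late coefficients of a divergent series obey a chain rule, goes back to Bender [3]. In discrete time, Ashkenazi-Golan, Flesch, Predtetchinski and Solan [1] showed for generic reachability problems that one stationary strategy overtakes the other stationary strategies. Theorem 1 requires no genericity.

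**4. Optimization.** We now turn to the nonlinear equation (2). Assume throughout this section that every policy has one ergodic chain, with or without transient states.

*The equation for the differences.* Let $D_i^*$ consist of the decisions that belong to $D_i(t)$ for arbitrarily large $t$. It is nonempty and contains $D_i(t)$ for all large $t$. Fix a policy $\delta$ with $\delta(i)\in D_i^*$, and define

$$A_i=W_i-U_i^{\delta(i)},\qquad Z_i^k=U_i^k-U_i^{\delta(i)}\quad(k\in D_i^*).$$

Write $\max Z$ for the vector with components $\max_kZ_i^k$, and $|\cdot|$ for the maximum norm. Then $A(t)=\max Z(t)$ for all large $t$.

Let $M$ be the renewal measure of $\delta$, with transform $(I-q^\delta)^{-1}$. From $W=R^\delta+Q^\delta*W+A$ we get $W=V^\delta+M*A$. Hence

$$Z=Z^\circ+K*A, \tag{12}$$

where $K$ and $Z^\circ$ now denote the matrix and the vector whose rows have transforms

$$\kappa_i^k=(q_i^k-q_i^{\delta(i)})(I-q^\delta)^{-1},\qquad (z^\circ)_i^k=(r_i^k-r_i^{\delta(i)}+\kappa_i^kr^\delta)/s.$$

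Let $P^\delta$ be the embedded transition matrix, $\boldsymbol\pi$ its stationary distribution, and $\boldsymbol\mu$ the vector of mean transition times. The eigenvalue $1$ of $P^\delta$ is simple, so the adjugate of $I-P^\delta$ is a nonzero multiple of $\mathbf 1\boldsymbol\pi$. It follows that the series of $d=\det(I-q^\delta)$ has a simple zero, and that

$$M=\mathbf 1\boldsymbol\pi^*\,dt+M_0,\qquad \boldsymbol\pi^*=\boldsymbol\pi/\boldsymbol\pi\boldsymbol\mu,$$

with $M_0$ a finite measure. Since $(q_i^k-q_i^{\delta(i)})\mathbf 1$ vanishes at $s=0$, $\kappa$ is regular. Thus $K$ is an integrable function with all moments, and $Z^\circ$ is a constant plus a rapid function. These facts remain true when basic laws are replaced by the exponential law.

Limits of translates of (12) satisfy an equation on $(-\infty,0]$, which is treated first.

LEMMA 5. *For each constant vector $\phi$, the equation*

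$$Y(t)=\phi+\int_0^\infty K(u)\max Y(t-u)\,du\qquad(t\le0) \tag{13}$$

*has at most one bounded solution, and such a solution is constant.*

PROOF. Bounded solutions are uniformly continuous. Given two of them, $Y$ and $Y'$, put $G=\max Y-\max Y'$ and

$$X(t)=\mathbf 1\int_0^t\boldsymbol\pi^*G(u)\,du+M_0*G(t).$$

Then $X-Q^\delta*X=G$ and $(Q_i^k-Q_i^{\delta(i)})*X=K_i^k*G$. Indeed, if $G$ is truncated to a bounded interval, then $X$ differs from $M*G$ by a constant multiple of $\mathbf 1$, and both identities are immediate. Dominated convergence removes the truncation.

Thus $Q_i^k*X-X_i=(Y-Y')_i^k-G_i$. Since $G_i$ lies between the least and the greatest of the numbers $(Y-Y')_i^k$,

$$\min_kQ_i^k*X\le X_i\le\max_kQ_i^k*X. \tag{14}$$

We claim that if $X$ is bounded, then it is a constant multiple of $\mathbf 1$. In that event $G=0$ and $Y=Y'$.

Let $\bar x$ and $\underline x$ be the supremum and infimum of $X$ over states and times. Choose $t_n$ so that $\max_iX_i(t_n)\to\bar x$ and $X(t_n+\cdot)$ converges locally uniformly on $(-\infty,0]$. The limit $X^+$ satisfies (14). Let $S^+$ be the set of states $j$ with $X_j^+\equiv\bar x$. If $X_i^+(0)=\bar x$, then (14) and the positivity of the densities give a decision at $i$ whose successors all lie in $S^+$. So $S^+$ is nonempty, and is closed under a suitable choice of decisions.

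If $\inf X^+<\bar x$, repeat the argument for the infimum of $X^+$. This gives a second such set. It is disjoint from $S^+$, because the components in $S^+$ remain equal to $\bar x$ in every limit of translates. Some policy would then have two ergodic chains. Hence $X^+\equiv\bar x\mathbf 1$. Likewise $X(t_n'+\cdot)\to\underline x\mathbf 1$ for some sequence $t_n'$.

Suppose $t_n\le t_n'$ for infinitely many $n$; the other case is symmetric. Start the process with its clock at $t_n'$, let the clock run down, and always use a minimizing decision in (14). Then $X$, evaluated at successive transitions, is a bounded supermartingale. Stop at the first transition with clock below $t_n$.

Each transition lasts more than one unit with probability bounded away from zero. So the expected number of transitions in any unit interval is at most $C$. The probability of overshooting $t_n$ by more than $u$ is therefore at most

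$$C\sum_{l\ge0}\max_{i,j,k}[1-F_{ij}^k(u+l)].$$

This tends to zero as $u\to\infty$, uniformly in $n$. Hence $X_i(t_n')\ge\bar x-o(1)$, and $\underline x=\bar x$. The claim is proved.

Apply it first with $Y'=Y(\cdot-u)$, where $u>0$. The integrals of $G$ are bounded, so $X$ is bounded. Thus every bounded solution is constant. For two constant solutions, $X(t)=ct\mathbf 1+x$ with $x$ a fixed vector. Evaluating (14) at a largest and at a smallest component of $x$ gives $c\le0$ and $c\ge0$. So $X$ is again bounded. □

THEOREM 2. *Suppose every policy has one ergodic chain. Then there is a finite $T$ such that $D_i(t)=D_i^*$ for every state $i$ and every $t\ge T$. Moreover, any two decisions in $D_i^*$ have the same value $U_i^k(t)$ for every $t\ge0$.*

PROOF. Both statements follow once we show that $Z\equiv0$. The definition of $D_i^*$ is used through the following fact:

$$\text{if }Z(t)/h(t)\to\zeta\text{ for an eventually positive function }h,\text{ then }\zeta=0. \tag{15}$$

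Indeed, each $k\in D_i^*$ attains $\max_kZ_i^k(t)$ at arbitrarily large times. So $\zeta_i^k$ does not depend on $k$, and $\zeta_i^{\delta(i)}=0$.

*Step 1: $Z$ is rapid.* Let $h(t)=(1+t)^{-n}$, and suppose that $Z^\circ=O(h)$ but $Z/h$ is unbounded. Choose $t_j\to\infty$ such that $|Z|/h$ attains its maximum over $[0,t_j]$ at $t_j$, and these maxima tend to infinity. For $u\le0$, put

$$Z_j(u)=Z(t_j+u)/|Z(t_j)|,\qquad A_j(u)=A(t_j+u)/|Z(t_j)|,$$

with value zero for $u<-t_j$. For large $j$ both are bounded by $h(t_j+u)/h(t_j)$ on $[-t_j,0]$. This ratio is at most $(1+|u|)^n$ and tends to $1$ for fixed $u$.

Since $K$ has all moments, the functions $K*A_j$ are locally equicontinuous. By (12), a subsequence of $Z_j$ converges to a bounded solution $Y$ of (13) with $\phi=0$ and $|Y(0)|=1$. This contradicts Lemma 5. So $Z^\circ=O(h)$ implies $Z=O(h)$.

Taking $n=0$ shows that $Z$ is bounded. Any sequence of translates $Z(t_j+\cdot)$ with $t_j\to\infty$ then has a subsequence converging to a solution of (13) with $\phi=Z^\circ(\infty)$. By Lemma 5, $Z(t)$ converges. By (15) its limit is zero, and so $\phi=0$. Thus $Z^\circ$ is rapid, and the preceding argument applies for every $n$.

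*Step 2: removal of one level.* Let $1\le\ell\le L+1$, and suppose that $Z$, and hence $A$, is $(\ell-1)$-negligible. Step 1 gives this for $\ell=1$. We show that $Z$ is $\ell$-negligible if $\ell\le L$, and that $Z=O(H_{L+1})$ if $\ell=L+1$.

Write $y=(y',y'')$, where $y'$ contains the variables of level less than $\ell$. Let the symbol $\mathbf a$ stand for the transform of $A$, and put $z(y)=z^\circ(y)+\kappa(y)\mathbf a$. The product $d(y)z(y)$ is a polynomial in $y$. So we can define $b_0$, and finitely many $b_\lambda$ with $\lambda\ne0$, by

$$b_0=z(\omega,y''),\qquad d(y)[z(y)-b_0]=\sum_{\lambda\ne0}(y'-\omega)^\lambda b_\lambda. \tag{16}$$

Here $\omega$ is substituted for, or subtracted from, each variable in $y'$. When $\ell=1$ the sum is empty.

Each $b_\lambda$, including $b_0$, has the form $b_\lambda^\circ+\theta_\lambda\mathbf a$, where $sb_\lambda^\circ$ and $\theta_\lambda$ have entries in $\mathcal R_\ell$. The $\theta_\lambda$ are regular, since they are built from $\kappa(\omega,y'')$ and polynomials in $\omega$ and $y''$. For $\lambda\ne0$, the function $\kappa_\lambda=(y'-\omega)^\lambda/d$ is regular because $\hat d$ has a simple zero. Using capitals for the inverse transforms, (16) gives

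$$B_\lambda=B_\lambda^\circ+\Theta_\lambda*A,\qquad Z=B_0+\sum_{\lambda\ne0}K_\lambda*B_\lambda,\qquad K=\Theta_0+\sum_{\lambda\ne0}K_\lambda*\Theta_\lambda. \tag{17}$$

Now substitute $\hat f''$ for $y''$ and $\hat A$ for $\mathbf a$. By (12), each component of

$$\Psi(y')=d(y',\hat f'')\,[z(y',\hat f'')-\hat Z] \tag{18}$$

is a polynomial vanishing at $\hat f'$. Its coefficients satisfy the hypothesis of Lemma 4 at level $\ell-1$. So $\Psi\equiv0$. Setting $y'=\omega$ gives $\hat b_0=\hat Z$, and (16) then gives $\hat b_\lambda=0$ for $\lambda\ne0$.

In particular every $b_\lambda^\circ$ is regular. Also $B_\lambda^\circ$ is locally bounded, being the distribution function of a measure from Lemma 2. Thus all the $B_\lambda$ are rapid, and

$$\hat B_\lambda=0\qquad(\lambda\ne0).$$

Let $h$ be a gauge of level $\ell$ such that no larger gauge has a nonzero remote coefficient in any $B_\lambda^\circ+\Theta_\lambda*A$. Let $\phi_\lambda$ be the vector of coefficients of $h$ in that expression, with $\phi_\lambda=0$ when $\ell=L+1$. We prove that

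$$Z=o(h)\quad\text{and}\quad\phi_\lambda=0\ \text{ for all }\lambda. \tag{19}$$

This will complete the step. For $\ell=L+1$ that is immediate. For $\ell\le L$, (19) shows that no gauge of level $\ell$ can be the largest with a nonzero coefficient. Hence (19) applies to every gauge of level $\ell$.

Let $\Lambda_\tau$ be the least number, not less than $1$, such that $Z$, $A$ and all the $B_\lambda$ are bounded by $\Lambda_\tau g_\tau$. It is finite for finite $\tau$, and increases to $\Lambda_\infty\le\infty$. By (8) and the two parts of Lemma 3, uniformly over large $\tau$ with $\Lambda_\tau<\infty$,

$$B_\lambda=\Theta_\lambda\circ A+\phi_\lambda h+o(\Lambda_\tau g_\tau),\qquad Z=B_0+\sum_{\lambda\ne0}K_\lambda\circ B_\lambda+o(\Lambda_\tau g_\tau). \tag{20}$$

Take any such $\tau_j$ and any $t_j\to\infty$. Translate all functions by $t_j$ and divide them by $\Lambda_{\tau_j}g_{\tau_j}(t_j)$, obtaining $Z_j$, $A_j$ and $B_{\lambda j}$. Pass to a subsequence along which

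$$h(t_j)/[\Lambda_{\tau_j}g_{\tau_j}(t_j)]\to c\in[0,1].$$

By (10), the rescaled functions are bounded by $1+o(1)$ on $[-3t_j^\gamma,0]$. Set them equal to zero to the left of this interval. The first part of (20) gives

$$B_{\lambda j}=\Theta_\lambda*A_j+c\phi_\lambda+o(1)$$

uniformly on $[-2t_j^\gamma,0]$. The second part, together with (17), gives locally uniformly

$$Z_j=K*A_j+c\phi+o(1),\qquad \phi=\phi_0+\sum_{\lambda\ne0}\hat\kappa_\lambda(0)\phi_\lambda.$$

The functions $K*A_j$ are equicontinuous, and $A_j=\max Z_j$ on each bounded interval for large $j$. By Lemma 5, therefore,

$$Z_j\to\zeta,\qquad A_j\to\max\zeta,\qquad B_{\lambda j}\to\hat\theta_\lambda(0)\max\zeta+c\phi_\lambda, \tag{21}$$

where $\zeta$ is the constant solution of (13) with $c\phi$ in place of $\phi$.

Suppose $\Lambda_\infty=\infty$. Let $\tau_j\to\infty$, and choose $t_j$ at which one of the functions exceeds $\frac12\Lambda_{\tau_j}g_{\tau_j}$ in norm. Then $t_j\to\infty$, because $g_\tau\ge g$ is bounded below on bounded intervals. Here $c=0$, so all limits in (21) are zero. This contradicts the choice of $t_j$.

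Hence $\Lambda_\infty<\infty$. Take $\tau_j=\infty$ and arbitrary $t_j\to\infty$, so that $c=1/\Lambda_\infty$. Then (21) shows that $Z/h$ converges. Its limit is zero by (15). Consequently $\phi=0$ and $B_\lambda/h\to\phi_\lambda$. For $\lambda\ne0$, no component of $B_\lambda$ can be eventually of one strict sign, since $\hat B_\lambda=0$. So $\phi_\lambda=0$ for $\lambda\ne0$, and then $\phi_0=0$ also. This proves (19).

*Step 3: conclusion.* By induction we reach $\ell=L+1$, where $y'=y$. Set $y=0$ in the identity $\Psi\equiv0$ from (18). Since $d(0)=1$ and $\kappa(0)=0$,

$$\hat Z_i^k=(a_i^k-a_i^{\delta(i)})/s+(\bar a_i^k-\bar a_i^{\delta(i)})/s^2.$$

The left side has no negative powers, so $\hat Z=0$. We also have $Z=O(\exp(-t^\beta))$ with $\beta>\frac12$. We finish as in Hardy's uniqueness theorem [9]. The function $\int_0^\infty Z(t)\cos(x\sqrt t)\,dt$ is entire in $x$, and all its Taylor coefficients vanish. Uniqueness of the cosine transform gives $Z\equiv0$. □

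COROLLARY 1. *Under the hypothesis of Theorem 2, there are a policy $\delta$ and a finite $T$ with the following property. For every horizon, some optimal procedure follows $\delta$ whenever at least $T$ time units remain. The policy $\delta$ is gain-optimal.*

PROOF. Take $\delta(i)\in D_i^*$. Then $A$ vanishes on $[T,\infty)$, so $W-V^\delta=M*A$ is bounded. Since $V^\eta\le W$ for every $\eta$, no policy has greater gain. □

The proof gives no estimate of $T$. It uses the single-chain assumption both in Lemma 5 and in the regularity of the kernels, and the multichain case is left open.

*The role of the laws.* Two examples show that the assumption on the transition times cannot be dropped. The first also separates long horizons from small interest rates.

EXAMPLE 1. (Weibull shape one fails.) Every transition has the same law $F$, and income is paid on arrival. States $1,\ldots,6$ are visited cyclically, and the transitions out of them pay $-1,-1,0,1,1,0$. State 7 has two decisions. Decision $b$ pays $1$ and leads to state 1. Decision $c$ pays nothing and leads to a uniformly chosen state of the cycle. Both policies have one ergodic chain.

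Decision $c$ has expected income zero at every horizon. The discounted income of decision $b$ is

$$y\Big[1-\frac{y(1+y-y^3-y^4)}{1-y^6}\Big]=\frac{y(1-y)^2}{1-y+y^2},\qquad y=f(s).$$

So, whatever the law, $b$ is strictly better at every positive interest rate.

If $F(t)=1-e^{-t}$, inversion gives

$$U_7^b(t)=e^{-t/2}\Big[\cos\frac{\sqrt3\,t}2+\frac1{\sqrt3}\sin\frac{\sqrt3\,t}2\Big]-e^{-t},$$

and the best decision changes infinitely often. With unit transition times, the incomes at horizons $1,2,\ldots$ repeat the pattern $1,0,-1,-1,0,1$, with the same result.

If instead $F$ is a basic law with mean $\mu$ and density $\rho$, then (8) gives $U_7^b(t)\sim-2\mu\rho(t)$. In that case $c$ is the only optimal decision at all long horizons. □

EXAMPLE 2. (Heavy tails alone do not suffice.) In Example 2 of [7], one of two decisions is taken, and one unit is paid on absorption. The two transition times have densities

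$$e^{-t^{1/4}}/24\qquad\text{and}\qquad e^{-t^{1/4}}(1+\sin t^{1/4})/24,$$

which have the same moments. The difference of the two distribution functions is rapid, has zero moment series, and is not eventually zero. It therefore changes sign infinitely often, and so does the preference between the decisions. □

**5. A common transition law.** Suppose now that every $F_{ij}^k$ is the same basic law $F$, with mean $\mu$, and that $R_i^k(t)=\bar r_i^kF(t)$. This is a discrete-time decision problem run on a renewal clock. No assumption is made on the chains. The discounted income is

$$v^\delta=y(I-yP^\delta)^{-1}\bar r^\delta,$$

and its series $\hat v^\delta=\sum_{n\ge-1}s^nV_n^\delta$ is the expansion studied in [7]. Let $\chi$ be as in (4).

THEOREM 3. *In the model of this section, fix a state $i$ and policies $\delta,\eta$. Let $n$ be the least index for which $c=(V_n^\delta-V_n^\eta)_i$ is nonzero. Then*

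$$V_i^\delta(t)-V_i^\eta(t)\sim\begin{cases}ct,&n=-1,\\ c,&n=0,\\ (-1)^{n-1}\,n\,c\,\mu^{-1}\chi(t)^{n-1}[1-F(t)],&n\ge1.\end{cases}$$

*If there is no such index, the two incomes are identical.*

PROOF. The difference $v_i^\delta-v_i^\eta$ is a rational function $\Phi(y)$, and $1-\hat f=\mu s+\cdots$. So either $\Phi=0$, or $\Phi(y)\sim c\mu^{-n}(1-y)^n$ as $y\to1$. Apply (8) to $\kappa=\Phi(y)/s$.

For $n\le0$ the polynomial $K_-$ dominates. For $n\ge1$, $\kappa$ is regular and

$$\widehat{\partial\kappa/\partial y}=-nc\mu^{-1}s^{n-2}+\cdots.$$

The difference is then asymptotic to $(-1)^{n-1}nc\mu^{-1}h_{1,n-2}$. By (4), $h_{1,n-2}\sim\chi^{n-1}h_{1,-1}$, and $h_{1,-1}=1-F$. □

The index $n$ and the sign of $c$ depend only on $\Phi$. So the long-horizon ranking is the same for every basic law. It can be computed from the discrete-time coefficients of Miller and Veinott [13], which are those of the powers of $(1-y)/y$. It agrees with Blackwell's ranking unless the first difference occurs at an even index $n\ge2$, and it is then the opposite.

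Denardo's sequence of altered programs needs only a change of signs to find the best stationary policy for long horizons.

COROLLARY 2. *In the model of this section, suppose every $P^\delta$ is irreducible. Then one policy $\delta$ satisfies $V^\delta(t)\ge V^\eta(t)$ for all $\eta\in\Delta$ and all large $t$.*

PROOF. Let $V_n$ now denote the discrete-time coefficients. In an irreducible model, the policies that maximize a gain form a product set and share a solution of the gain equation. The same holds for the policies that minimize it. Begin with the gain-optimal policies.

Suppose that a product set of policies shares $V_{-1},\ldots,V_{n-1}$ and a solution $z$ of

$$(I-P^\eta)z=-V_{n-1},$$

with $\bar r^\eta$ added on the right when $n=0$. By Theorem 5 of [7], $V_n^\eta-z$ is the gain of $\eta$ when the reward vector is $-z$. Retain the policies that minimize this gain if $n$ is even and at least $2$, and those that maximize it otherwise.

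The retained policies form a product set. They share $V_n$ and a solution $z'$ of

$$(I-P^\eta)z'=-z-(V_n-z)=-V_n,$$

so the construction continues. The sets are finite, nonempty and decreasing. By Theorem 3, a policy common to all of them has the required property. □
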